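# Leaderboards Can Settle in the Wrong Order: Model Rankings under Sequential Submission

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhang and Hardt showed that when developers choose benchmark-specific post-training simultaneously, every pure equilibrium ranks models by capability. They also identified a level $\Delta^\star$ of tune-before-test (TbT) that makes zero effort an equilibrium. We study their model when developers submit once each, in a known order, and observe earlier scores. Suppose that rewards are strictly decreasing and convex in rank, capabilities are close, and the strongest model arrives last. We prove that the ranking in every pure subgame-perfect equilibrium is then determined by the submission order alone. It can invert all pairs of models but one, which is the maximum possible. TbT above $\Delta^\star$ rules out incorrect equilibria, but this threshold is optimal up to an additive constant in the worst case. Moreover, partial tuning can be harmful. In a scaling-law instance with linear rewards, where each submission is stronger than the last and indifferent developers choose the least effort, a vanishing fraction of pairs is inverted without tuning. At half the threshold, the fraction tends to one quarter.

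## 1 Introduction

A model's benchmark score reflects both its general capability and the effort spent preparing it for the task (Dominguez-Olmedo et al., 2024). Chen, Zhang and Hardt (2026), henceforth CZH, model this preparation as a game with rank-based rewards. Their conclusion is reassuring. The competition may have no pure equilibrium, but any pure equilibrium orders the models correctly. A designer can secure one by fine-tuning every submission for long enough before testing it.

In that game, all developers move at once. Public leaderboards, however, fill up one entry at a time. Each developer sees the scores it has to beat and knows that its own score will be a target for later entrants.

This can change the ranking. Take three nearly equal models, submitted from weakest to strongest, with rewards $2,1,0$. The first developer buys a lead that would cost the strongest developer exactly one unit to erase. The second could erase it for slightly more than one unit. But the last developer would then pass both, leaving the second with a gain of only one. So the second does nothing, and the strongest takes second place for free. The weakest model wins. We ask how large this effect can be, and how much tuning it takes to remove it.

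### 1.1 Our Results

We keep the utilities of CZH, use strict versions of their monotonicity assumptions, and change the timing. A pair of models is *inverted* if the weaker one is ranked higher.

Our first result gives the exact worst case. Suppose that rewards are strictly decreasing and convex, the $n$ capabilities are close, and the strongest model arrives last. Then there is a unique pure subgame-perfect outcome. The last two entrants finish at the bottom, and all others are ranked by submission time (Theorem 4.2). For a suitable order, $\binom n2-1$ pairs are inverted. No equilibrium with non-constant rewards inverts more (Proposition 4.3).

Our second result concerns the threshold $\Delta^\star$ of CZH. Above it, every equilibrium is correct for every submission order (Proposition 5.1). Yet for any strictly decreasing convex rewards, there are instances with arbitrarily large $\Delta^\star$ in which $\binom n2-1$ pairs remain inverted until the tuning level is within an additive constant of $\Delta^\star$ (Theorem 5.2).

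Our third result describes intermediate tuning levels. We solve a class of games with linear rewards and costs, assuming that indifferent developers choose the least effort (Theorem 5.3). The class includes an instance of the scaling law used by CZH. Let $\kappa=(1+\Delta)/(1+\Delta^\star)$, where $\Delta$ is the tuning level. If the models in that instance arrive from weakest to strongest and $\kappa\le 1-25/n$, the fraction of inverted pairs is
$$\kappa(1-\kappa)+O(1/n).$$
Thus tuning first makes the ranking worse. For another order and any fixed $\kappa\in(0,1/2)$, more than half of all pairs are inverted when $n$ is large (Theorem 5.4).

### 1.2 Related Work

Zhang et al. (2025) proposed tuning all models on the same task data before evaluation. CZH analyzed the incentives of this protocol, and our score model, utilities and threshold are theirs. Our results limit how far their order-preservation result (their Proposition 4.3) extends. They do not contradict it, since it concerns simultaneous play. Other recent work studies investment across capabilities, including myopic repeated play (Raman et al., 2026), the submission of clones (Hays et al., 2026), and the manipulation of multi-task rankings (Gordienko et al., 2026).

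The developers' game is an all-pay contest. Siegel (2009) and Xiao (2016) study simultaneous contests with several prizes. The closest sequential model is that of Konrad and Leininger (2007), with complete information, one prize and two stages. There the strongest player typically chooses to move late, and in the most prominent equilibrium it wins at no cost. With a prize for every rank, we find that the strongest player can move last and finish next to last. Segev and Sela (2014a,b) study sequential all-pay auctions with private abilities, and we use their convention that a later mover wins ties. Hinnosaar (2024) proves an earlier-mover advantage for Tullock-type contests, under assumptions that exclude all-pay contests.

Committing just enough to deter a follower is a classical idea from the theory of entry (Prescott and Visscher, 1977; Dixit, 1980). Our contribution is to determine the rankings that it produces among many unequal competitors, and their dependence on the evaluation protocol. We know of no earlier result of this kind.

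## 2 Preliminaries

**Capability, effort and score.** There are $n\ge3$ developers with distinct capabilities $\theta_1,\dots,\theta_n$. Unlike CZH, we index them by *submission time*. The designer applies $\Delta\ge0$ units of TbT to each model. A developer who adds effort $e\ge0$ pays $c(e)$ and scores $v(\theta_t,\Delta+e)\in[0,1]$.

**Assumption 2.1.** The cost $c$ is convex and strictly increasing, with $c(0)=0$. The score $v$ is continuous and satisfies:

- **C1.** It is strictly increasing in $\theta$.
- **C2.** It is strictly increasing and concave in $e$.
- **C3.** Let $e^{\rm req}(s;\theta)$ be the least total effort with which $\theta$ reaches score $s$. For $\theta'>\theta$, the gap $e^{\rm req}(s;\theta)-e^{\rm req}(s;\theta')$ is strictly increasing on the scores $s\ge v(\theta',0)$ that $\theta$ can reach.

Write $s_t=v(\theta_t,\Delta)$ for the baseline score and $c_t(s)$ for the cost to developer $t$ of reaching $s$. This cost is zero for $s\le s_t$ and infinite if $s$ is out of reach. C1, C3 and the convexity of $c$ give the single-crossing property
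$$c_j(s')-c_j(s)>c_i(s')-c_i(s)\quad\text{if }\theta_j<\theta_i,\ \ s_i\le s<s',\ \ c_j(s')<\infty. \tag{1}$$

**Leaderboard rewards.** Rank $r$ earns $R_r$, where $R_1\ge\dots\ge R_n\ge0$. Rewards are *convex* if $R_{r-1}-R_r$ is nonincreasing in $r$. Linear, geometric and power-law rewards are all convex.

**The stabilizing threshold.** Let $(r)$ denote the developer with the $r$-th highest capability. The threshold of CZH is
$$\Delta^\star=\inf\{\Delta\ge0:\ c_{(r)}(s_{(r-1)})\ge R_{r-1}-R_r\ \text{ for all }r\ge2\}.$$
By C3, all of these inequalities hold strictly when $\Delta>\Delta^\star$.

## 3 Sequential Ranking Game

**Definition 3.1 (Sequential Ranking Game).** The designer announces $\Delta$. The capabilities and the submission order are common knowledge among developers. For $t=1,\dots,n$, developer $t$ observes all earlier scores and chooses its effort $e_t$. Models are ranked by score, with ties going to the later submission. Developer $t$ receives $R_{\operatorname{rank}(t)}-c(e_t)$.

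The tie rule represents overtaking by an arbitrarily small margin. None of the outcomes that we construct contains a tie.

**Definition 3.2 (Equilibrium).** An *equilibrium* is a subgame-perfect equilibrium in pure strategies. It is a *least-effort equilibrium* if, at every history, the mover chooses the smallest of its optimal efforts.

By backward induction, there is at most one least-effort equilibrium. Only Theorems 5.3 and 5.4 use this selection.

## 4 Equilibrium Analysis of the Sequential Game

### 4.1 Submission Order Can Determine the Ranking

Let $\bar e=c^{-1}(R_1-R_n)$. Any larger effort is worse than zero effort. Let $\bar s=v(\theta_{(1)},\Delta+\bar e)$ be the score of the strongest model at this effort.

**Definition 4.1 (Close Models).** The models are *close* at level $\Delta$ if
$$c_t(\bar s)-c_{(1)}(\bar s)<\tfrac12(R_{n-1}-R_n)\quad\text{for all }t.$$

For fixed $v$, $c$, $\Delta$, $\theta_{(1)}$ and strictly decreasing rewards, this holds whenever the other capabilities are near enough to $\theta_{(1)}$.

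**Theorem 4.2 (Ranking by submission time).** *Suppose that rewards are strictly decreasing and convex, the models are close, and developer $n$ is the strongest. Then an equilibrium exists, and all equilibria have the same outcome. Developers $n-1$ and $n$ exert no effort. Each developer $t\le n-2$ chooses the score $x_t$ with*
$$c_n(x_t)=R_{n-1-t}-R_{n-1}.$$
*From first place to last, the ranking is $n-2,\ n-3,\ \dots,\ 1,\ n,\ n-1$.*

*Proof sketch.* The last developer will finish above developer $n-1$ in any case, so it can collect $R_{n-1}$ for free. The scores $x_1<x_2<\cdots$ form a ladder whose rungs are just expensive enough to keep it from climbing. Every earlier developer prefers a rung to any position that the last developer would pass. By (1), it strictly prefers the lowest free rung. The ladder therefore fills from the bottom in order of arrival. The full proof is in Appendix B. ∎

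### 4.2 The Worst Possible Ranking

**Proposition 4.3.** *If $R_1>R_n$, the strongest model is not ranked last in any equilibrium, for any submission order. Hence at most $\binom n2-1$ pairs are inverted.*

*Proof.* No developer exerts more than $\bar e$ at any history. By C1 and continuity, the strongest developer can therefore finish first with an effort slightly below $\bar e$. This gives utility above $R_n$, whereas finishing last gives at most $R_n$. ∎

Call $(3),(4),\dots,(n),(2),(1)$ the *reversing order*.

**Corollary 4.4.** *Suppose that rewards are strictly decreasing and convex, and that close models arrive in the reversing order. Then every equilibrium ranks them as $(n),(n-1),\dots,(3),(1),(2)$, which inverts exactly $\binom n2-1$ pairs.*

The weakest model comes first, and the two strongest come last.

## 5 Partial Tune-before-Test Can Fail or Backfire

### 5.1 How Much TbT Is Needed?

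The threshold of CZH remains sufficient under sequential submission. The proofs for this section are in Appendix C.

**Proposition 5.1.** *If $\Delta>\Delta^\star$, then for every submission order, every equilibrium has zero effort and ranks the models by capability.*

The proposition does not assert that an equilibrium exists for every instance with continuous effort. Its proof also applies when efforts lie in a finite set containing zero, where existence follows by backward induction.

In the worst case, no fixed fraction of the threshold removes even one inversion.

**Theorem 5.2 (The threshold is optimal).** *Fix $n$, the cost $c$, and strictly decreasing convex rewards. There are a constant $C$ and instances with arbitrarily large finite $\Delta^\star$ with the following property. Under the reversing order, at every level $0\le\Delta\le\Delta^\star-C$, an equilibrium exists and every equilibrium inverts $\binom n2-1$ pairs.*

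### 5.2 Equilibrium at Intermediate TbT Levels

As tuning separates the baselines, the models cease to be close. We now solve a class of games in which the baselines may span many reward gaps.

Call an instance *linear* at level $\Delta$ if $R_r=n-r$ and, after an increasing change of the score scale,
$$c_t(x)=w_t(x-a_t)\quad\text{for all }x\ge a_t.$$
Here $a_t$ is the baseline. Stronger models have larger $a_t$ and smaller $w_t$. We normalize so that $\min_t a_t=0$ and $\min_t w_t=1$.

Call a developer an *anchor* if its model is weaker than all later ones. In particular, developer $n$ is an anchor. For an anchor $t<n$, let $t^+$ be the next anchor.

**Theorem 5.3 (Equilibrium structure).** *Consider a linear instance in which developer $n$ is the strongest. Suppose that, for some $\eta\in(0,1/4)$,*
$$w_t\le1+\frac{\eta}{3n}\ \text{ for all }t,\qquad c_t(a_{t^+})\le1-4\eta\ \text{ for all anchors }t<n.$$
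*Then the least-effort equilibrium exists, and its outcome is as follows.*

1. *Developer $n$ exerts no effort. Every other developer either stays at its baseline or climbs. The $k$-th climber chooses the score $a_n+k$.*
2. *Only anchors stay.*
3. *For every anchor $t<n$, the number of developers among $t,\dots,n-1$ who stay lies in $\big(c_t(a_n),\ c_t(a_n)+1+\eta\big]$.*

*Proof sketch.* Each model that stays below the last developer improves that developer's free rank, which makes it cheaper to deter. So a developer climbs when many later developers will stay, and stays when few will. This feedback leaves about one staying model per unit of baseline. The main work is to exclude intermediate scores, which deter some followers and are passed by others. ∎

### 5.3 Case Study Under the Scaling Law

CZH illustrate their results with the law $\operatorname{logit}v=\alpha(\theta)+\beta(\theta)\log(1+e)$ for normalized scores. Take $\alpha=\log\theta$ and $\beta=1$, and consider the instance
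$$v(\theta,e)=\frac{\theta(1+e)}{1+\theta(1+e)},\qquad c(e)=e,\qquad R_r=n-r,\qquad \theta_{(r)}=(1+n^{-3})^{n-r}. \tag{2}$$
It satisfies Assumption 2.1. Matching the next stronger baseline costs $\kappa:=(1+\Delta)/n^3$. Hence $\Delta^\star=n^3-1$ and $\kappa=(1+\Delta)/(1+\Delta^\star)$.

Label each model by the number of stronger models. For an integer $q\ge1$, define the order $\pi_q$ as follows. The models whose label is not divisible by $q$ arrive first, from strongest to weakest. The rest follow, from weakest to strongest. In $\pi_1$, each submission is stronger than the last.

**Theorem 5.4 (Inversions under partial tuning).** *In instance (2) with order $\pi_q$, suppose that $q\kappa\le1-25/n$. Then the least-effort equilibrium exists, and its fraction of inverted pairs is*
$$1-\frac1q+\kappa\Big(\frac1q-\kappa\Big)+O(1/n),$$
*where the implied constant is absolute.*

**A concrete example.** Under $\pi_1$, the limiting fraction is $\kappa(1-\kappa)$:

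| TbT level | $0$ | $\Delta^\star/4$ | $\Delta^\star/2$ | $3\Delta^\star/4$ |
|---|---|---|---|---|
| Inverted pairs as $n\to\infty$ | $0$ | $3/16$ | $1/4$ | $3/16$ |

Without tuning, nearly everyone climbs, and the ladder fills in the correct order. Near the threshold, nearly everyone stays. In between, climbing and staying models are interleaved in capability, and every climber outranks every model that stays.

Under $\pi_2$, the limiting fraction exceeds $1/2$ for every fixed $\kappa\in(0,1/2)$. A uniformly random ranking does better in expectation.

## 6 Conclusion, Limitations and Future Work

Under sequential submission, a leaderboard can settle on an almost completely reversed ranking. Tune-before-test above the CZH threshold prevents this. A designer who can afford only part of that budget may gain nothing, or may make the ranking worse.

Our negative results concern tightly clustered models, complete information among developers, one submission each, and orders in which the strongest model comes last. Theorems 5.3 and 5.4 make no claim about equilibria other than the least-effort one. Random submission orders, resubmission and noisy scores remain open. So does the exact worst case for linear rewards at a given $\kappa$, for which Theorem 5.4 gives a lower bound.

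## A Primary Notation Table

| Symbol | Description |
|---|---|
| $t$, $(r)$ | the $t$-th developer to submit, and the $r$-th strongest developer |
| $s_t$, $c_t(s)$ | baseline score, and cost of reaching score $s$ |
| $a_t$, $w_t$ | baseline and marginal cost in a linear instance |
| $X$ | a history, recorded as the multiset of earlier scores |
| $X+y$ | the history $X$ followed by the score $y$ |
| $N_X(s)$ | the number of scores in $X$ that are at most $s$ |

## B Proofs for Section 4

We use the following observation in both appendices.

**Observation B.1.** Let $f$ be a right-continuous function on a half-open interval. Suppose that it is continuous and strictly decreasing apart from finitely many upward jumps, and tends to $-\infty$ at the open right end. Then $f$ has a finite, nonempty set of maximizers. If $L<\max f$ and $y=\sup\{s:f(s)>L\}$, then $f(y)=L$ and $f\le L$ from $y$ onward.

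Indeed, maximizers lie at jumps or at the left endpoint. Right-continuity gives $f(y)\le L$, and the absence of downward jumps gives $f(y)\ge L$.

### Proof for Theorem 4.2

Let $P_k=R_{n-k}$ be the reward for finishing above $k$ models. Its increments are nondecreasing and at least $g:=P_1-P_0>0$.

For $t<n$, put $d_t=c_t-c_n$. By (1) and closeness, $0\le d_t(s)\le d_t(\bar s)<g/2$ for $s\le\bar s$, and $d_t$ is strictly increasing on $[s_n,\bar s]$.

For a history $X$ with at most $n-2$ scores, define
$$F_X(s)=P_{N_X(s)}-c_{n-1}(s)\quad(s\ge s_{n-1}),\qquad G_X(s)=P_{N_X(s)+1}-c_n(s)\quad(s\ge s_n).$$
Let $M=\max G_X\ge P_1$, and let $A_X$ be the set of maximizers of $G_X$. Comparing with $G_X(\max\{s,s_n\})$ gives
$$P_{N_X(s)}-c_t(s)\le M-g\quad\text{for all }s\text{ and }t. \tag{3}$$

Every maximizer $p$ of $F_X$ satisfies $p\le\min A_X$. Otherwise some $z\in A_X$ has $z<p$, and optimality together with (1) gives
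$$P_{N_X(p)}-P_{N_X(z)}\ge c_{n-1}(p)-c_{n-1}(z)>c_n(p)-c_n(z)\ge P_{N_X(p)+1}-P_{N_X(z)+1}.$$
This contradicts the convexity of the rewards.

**Claim.** *Let $t\le n-1$ and let $X$ have $t-1$ scores. In every equilibrium of the subgame at $X$:*

- *developer $n$ chooses a point of $A_X$;*
- *developer $n-1$ chooses a maximizer of $F_X$;*
- *developers $t,\dots,n-2$ choose scores above $\max A_X$.*

*Moreover, the subgame has an equilibrium in which developer $n$ chooses $\min A_X$.*

**Base case.** Let $t=n-1$, and suppose that developer $n-1$ chooses $y$ and developer $n$ best responds with $z$. If $z\ge y$, developer $n-1$ gets $F_X(y)$. If $z<y$, then
$$P_{N_X(z)}-c_n(z)\ge P_{N_X(y)+1}-c_n(y),$$
so by (1) developer $n-1$ gets strictly less than $F_X(z)$. In either case it gets at least $F_X(y)$. Its optimal choices are therefore exactly the maximizers of $F_X$.

After such a choice $y\le\min A_X$, developer $n$'s utility is at most $G_X$, with equality from $y$ onward. Its best responses are thus the points of $A_X$. Letting it always choose its lowest best response gives the required equilibrium.

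**Inductive step: deterring scores.** Let $t\le n-2$ and put $H(s)=P_{N_X(s)+2}-c_n(s)$ for $s\ge s_n$. The function $G_{X+y}$ equals $G_X$ below $y$ and $H$ from $y$ onward. For $0\le\gamma\le g$, let
$$y_\gamma=\sup\{s:H(s)>M-\gamma\}.$$
Since $H\ge G_X+g$, Observation B.1 gives $H(y_\gamma)=M-\gamma$ and $y_\gamma>\max A_X$. Also $c_n(y_\gamma)\le P_{n-1}-P_1+g=R_1-R_n$, so $y_\gamma\le\bar s$.

If $\gamma>0$, then $A_{X+y_\gamma}=A_X$. By induction, developers $n-1$ and $n$ finish below $y_\gamma$ in every equilibrium continuation. Hence developer $t$ can secure
$$M-\gamma-d_t(y_\gamma), \tag{4}$$
which exceeds $M-g/2$ for small $\gamma$. For $\gamma=0$, we still have $\min A_{X+y_0}=\min A_X$. So (4) also holds for $\gamma=0$ in the continuation where developer $n$ chooses this minimum.

**Inductive step: arbitrary scores.** A score above $\bar s$ gives less than $P_0\le M-g$. Consider a score $y\le\bar s$ and any equilibrium continuation, in which developer $n$ chooses $z$.

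*Case 1: $z\ge y$.* By induction, the only later developer who can finish below $t$ is $n-1$. If it does not, developer $t$ gets at most $M-g$ by (3). If it chooses $p<y$, then $F_{X+y}(y)\le F_{X+y}(p)=F_X(p)\le M-g$. Developer $t$ then gets
$$F_{X+y}(y)+d_{n-1}(y)-d_t(y)<M-g/2.$$

*Case 2: $z<y$.* Now $G_{X+y}\ge G_X$, with equality at the maximizer $z$. Hence $\max G_{X+y}=M$ and $z\in A_X\subseteq A_{X+y}$. It follows that $H\le M$ from $y$ onward, so $y\ge y_0$.

By induction, developer $n$ gets $M$. If $t$ finishes above $k$ models, developer $n$ could have obtained at least $P_k-c_n(y)$ by matching $y$. So developer $t$ gets at most
$$M-d_t(y)\le M-d_t(y_0). \tag{5}$$

By (4), every equilibrium falls under Case 2. There $z\in A_X$, and developers $t,\dots,n-2$ finish above $\max A_X$. Developer $n-1$ chooses a maximizer $p\le z<y$ of $F_{X+y}$. Since $F_{X+y}\ge F_X$ with equality at $p$, this point also maximizes $F_X$.

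For existence, follow each $y$ by the continuation in which developer $n$ chooses $\min A_{X+y}$. Then $y_0$ attains the bound (5) and is optimal. This proves the claim.

**The equilibrium path.** Put $x_0=s_n$, so that $c_n(x_k)=P_{k+1}-P_1$ for $0\le k\le n-2$. Suppose that the first $t-1$ scores are $x_1,\dots,x_{t-1}$, where $t\le n-2$. Then $M=P_1$, and $H(s)=P_{t+1}-c_n(s)$ for $s\ge x_{t-1}$. Thus $y_0=x_t$ and $y_\gamma\to x_t$ as $\gamma\to0$.

By (4), developer $t$ gets at least $M-d_t(x_t)$. By (5) and the strict monotonicity of $d_t$, it must choose $x_t$. Finally, the claim at the empty history shows that developers $n-1$ and $n$ choose $s_{n-1}$ and $s_n$. ∎

## C Proofs for Section 5

### Proof for Proposition 5.1

For $k<r$, property (1) gives $c_{(r)}(s_{(k)})\ge c_{(r)}(s_{(r-1)})+c_{(r-1)}(s_{(k)})$. Iterating and using $\Delta>\Delta^\star$, we obtain
$$c_{(r)}(s_{(k)})>R_k-R_r.$$

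We show by downward induction on $r$ that developer $(r)$ exerts no effort at any history where no weaker developer has exerted effort. At such a history, the induction hypothesis implies that the remaining weaker developers will exert none, whatever $(r)$ does. Zero effort therefore gives at least $R_r$.

Positive effort with a final rank $k\ge r$ gives less than $R_r$. A final rank $k<r$ requires finishing above one of the $k$ strongest models, and hence a score of at least $s_{(k)}$. This also gives less than $R_r$. ∎

### Proof for Theorem 5.2

Let $v(\theta,e)=\theta-\frac12\exp(-e)$ for $\theta\in[\frac12,1]$. The effort gap in C3 is $\log\frac{\theta'-s}{\theta-s}$, so Assumption 2.1 holds. Take equally spaced capabilities with a small spacing $h$. Choose $\xi>0$ such that $c(\bar e+\xi)-c(\bar e)<\frac12(R_{n-1}-R_n)$, and set
$$C=\bar e+\log\frac{2n}{1-\exp(-\xi)}.$$

If $\Delta\le\log(1/h)-C$, then $nh\le\frac12\exp(-\Delta-\bar e)(1-\exp(-\xi))$. Every model therefore reaches $\bar s$ with effort at most $\bar e+\xi$. So the models are close, and Theorem 4.2 and Corollary 4.4 apply.

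Closeness also gives $c_{(2)}(s_{(1)})<R_1-R_2$, so $\Delta^\star\ge\log(1/h)-C$. This tends to infinity as $h\to0$.

At $\Delta=\log(1/h)$, each baseline is out of reach for all weaker models. Hence $\Delta^\star\le\log(1/h)$, and every $\Delta\le\Delta^\star-C$ is covered. ∎

### Proof for Theorem 5.3

Up to a constant, the utility of developer $j$ at score $x$ is the number of models below it minus $w_jx$. For a history $X$, define
$$\varphi_j(x)=N_X(x)-w_jx\qquad(x\ge a_j).$$
Let $\mu_j$ be its maximum and $m_j$ its least maximizer. For integers $k\ge1$, define the *rungs* $\rho_k$ and the quantities $D_j^k$ by
$$\rho_k=\sup\{x:\varphi_n(x)>\mu_n-k\},\qquad D_j^k=\mu_j-\mu_n+(w_j-1)\rho_k.$$
We display the history as an argument when it is not clear from the context.

By Observation B.1, $\varphi_n(\rho_k)=\mu_n-k$ and $m_n<\rho_1<\rho_2<\cdots$. The first anchor has baseline zero, and consecutive anchors have baselines less than one apart. Hence $a_n\le n$, $\mu_n\ge-n$, and $\rho_k\le3n$ for $k\le n$. We will repeatedly use
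$$0\le(w_j-1)x\le\eta\quad\text{for }0\le x\le\rho_n. \tag{6}$$

**Lemma C.1.** *The following hold at every history.*

- *(a) If $j$ is weaker than $\ell$, then $m_j\le m_\ell$ and $D_j^k>D_\ell^k$. In particular, $D_j^k>0$ for $j<n$.*
- *(b) If $j<n$ is an anchor, then $\mu_j\le\mu_{j^+}+1-4\eta$.*
- *(c) Adding a score $y\le m_j$ raises $\mu_j$ by one and preserves $m_j$. If $y\le m_n$, it preserves all rungs.*
- *(d) For every $y$, we have $\rho_k(X+y)\le\rho_{k+1}(X)$, with equality if $y=\rho_1$. Adding a score $y\ge\rho_1$ preserves every $\mu_j$ and $m_j$.*

*Proof.* (a) If $m_\ell<m_j$, optimality gives the contradiction
$$N_X(m_j)-N_X(m_\ell)\ge w_j(m_j-m_\ell)>w_\ell(m_j-m_\ell)\ge N_X(m_j)-N_X(m_\ell).$$
Next, $\mu_j\ge\varphi_j(m_\ell)$ gives $D_j^k-D_\ell^k\ge(w_j-w_\ell)(\rho_k-m_\ell)>0$. Note that $D_n^k=0$.

(b) We have $\mu_{j^+}\ge\varphi_{j^+}(m_j+a_{j^+}-a_j)\ge\mu_j-w_j(a_{j^+}-a_j)$.

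(c) The new score raises $\varphi_j$ by exactly one from $m_j$ onward, and by at most one elsewhere.

(d) The new score raises $\varphi_n$ by at most one and does not lower $\mu_n$, which gives the inequality. For $x\ge\rho_1$, we have $\varphi_j(x)-\varphi_j(m_n)\le\varphi_n(x)-\mu_n\le-1$. So a score $y\ge\rho_1>m_j$ changes neither $\mu_j$ nor $m_j$. If $y=\rho_1$, then $\varphi_n$ rises by exactly one from $\rho_1$ onward, which gives equality. ∎

Define $K_n(X)=0$ and, for $t<n$,
$$K_t(X)=1+\Big\lfloor\max_{t\le j<n}D_j^{\,j-t+1}(X)\Big\rfloor.$$
It follows that
$$K_t(X)\ge\mu_\ell-\mu_n\quad\text{for }t\le\ell\le n. \tag{7}$$

**Claim.** *At every history $X$ with $t-1$ scores, the subgame has a least-effort equilibrium, and it has the following properties.*

- *Developer $n$ chooses $m_n(X)$.*
- *Each $j\in\{t,\dots,n-1\}$ either stays, meaning that it chooses $m_j(X)$, or climbs. The $k$-th climber chooses $\rho_k(X)$.*
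- *Exactly $K_t(X)$ of these developers stay, and all of them are anchors.*
- *If $t<n$, developer $t$ stays if and only if $D_t^1(X)\ge K_{t+1}(X+\rho_1)$.*

The last property implies that developer $n-1$ always stays. By Lemma C.1, play of this form preserves $m_j$ and $\mu_j-\mu_n$ for every developer $j$ yet to move. A stay preserves the rungs, and a climb shifts their indices by one.

We prove the claim by downward induction on $t$. The case $t=n$ is immediate. Let $t<n$ and put $K=K_{t+1}(X+\rho_1)$. By Lemma C.1(d),
$$K>D_j^{\,j-t+1}(X)\quad\text{for }t<j<n. \tag{8}$$
If developer $t$ chooses $y$, let $\nu(y)$ be the number of later models that finish below it. Its utility is $u(y)=\varphi_t(y)+\nu(y)$.

**Step 1: the best score $y\ge\rho_1$ is $\rho_1$.** By induction, $\nu(\rho_1)=K+1$. Therefore
$$u(\rho_1)=\mu_n+K-(w_t-1)\rho_1=\mu_t+K-D_t^1. \tag{9}$$
For $y>\rho_1$, Lemma C.1(d) gives $K_{t+1}(X+y)\le K$. Developer $n$ then finishes at $m_n<y$ with utility at most $\mu_n+K$. By matching $y$, it could have finished above at least $N_X(y)+\nu(y)$ models. Hence
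$$u(y)\le\mu_n+K-(w_t-1)y<u(\rho_1).$$

**Step 2: if $y<\rho_1$ and $\nu:=\nu(y)\ge1$, then $u(y)<u(\rho_1)$.** Use primes for quantities at $X+y$, and put $K'=K_{t+1}(X+y)$. Since $y<\rho_1$, we have
$$\delta:=\mu_n'-\mu_n\in(0,1]\qquad\text{and}\qquad m_n'\ge y.$$
So developer $n$ and all later climbers finish above $t$. By Lemma C.1(a), the $\nu$ later models below $t$ belong to the first $\nu$ developers who stay. Let $j$ be the first of these and $J$ the last. Each such developer $i$ has $m_i'<y$, and hence $\mu_i'=\mu_i$.

We first compare $K'$ with $K$. Let $Y$ be the history at $j$'s turn, which arises from $X+y$ by $j-t-1$ climbs. Then
$$K'-1=K_{j+1}\big(Y+m_j(Y)\big)\le K_{j+1}\big(Y+\rho_1(Y)\big)\le D_j^1(Y).$$
The first inequality holds because a stay and a climb preserve the same differences $\mu_i-\mu_n$, while a climb raises the rungs. The second holds because $j$ stays. By Lemma C.1(d) and (8),
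$$D_j^1(Y)=D_j^{\,j-t}(X+y)\le D_j^{\,j-t+1}(X)-\delta<K-\delta.$$
Since $K$ and $K'$ are integers,
$$K\ge K',\qquad\text{and}\qquad K\ge K'+1\ \text{ if }\delta=1. \tag{10}$$

We next bound $u(y)$. Let $\ell=J^+$. Since $m_J'<y$ maximizes $\varphi_J'$, we have $w_J(y-m_J')\ge1$. The hypothesis on anchors then gives $y>a_\ell$, so $\mu_\ell'\ge N_X(y)+1-y-\eta$. Exactly $K'-\nu$ developers stay after $J$, so (7) gives $K'-\nu\ge\mu_\ell'-\mu_n'$. Combining these bounds,
$$u(y)\le N_X(y)+\nu-y\le\mu_n+K'+\delta-1+\eta.$$
By (6) and (9), $u(\rho_1)\ge\mu_n+K-\eta$. Together with (10), this proves Step 2 when $\delta=1$ or $\delta<1-2\eta$.

It remains to treat $1-2\eta\le\delta<1$. Lemma C.1(c) gives $y>m_n\ge a_n$, so $N_X(y)+1-y\le\mu_n'$. If developer $n-1$ finished below $y$, we would have
$$\mu_{n-1}=\mu_{n-1}'\ge\varphi_{n-1}'(m_n')\ge\mu_n'-\eta\ge\mu_n+1-3\eta,$$
contradicting Lemma C.1(b). Since developer $n-1$ stays, it follows that $\nu\le K'-1$. Therefore
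$$u(y)\le\mu_n'+K'-2<\mu_n+K-1<u(\rho_1).$$

**Step 3: the choice of developer $t$.** Every remaining score has $\nu(y)=0$, and so $u(y)=\varphi_t(y)\le\mu_t$. Also $u(m_t)\ge\mu_t$. By (9), if $D_t^1<K$, then $\rho_1$ is the unique optimum. If $D_t^1\ge K$, then the optimal utility is $\mu_t$, and $m_t$ is the least score that attains it.

If $t$ is not an anchor, some later $j<n$ is weaker. Then (8) and Lemma C.1(a) give $K>D_j^1>D_t^1$, so $t$ climbs.

**Step 4: the number who stay.** Let $E=\max_{t\le j<n}D_j^{\,j-t+1}(X)$. We must show that $1+\lfloor E\rfloor$ developers stay.

If $t$ climbs, then $t<n-1$ and $K$ developers stay. The definition of $K$ gives $E\ge K-1$. Inequality (8) and $D_t^1<K$ give $E<K$.

If $t$ stays, then $1+K''$ developers stay, where $K''=K_{t+1}(X+m_t)$. As in Step 2, $K''\le K\le D_t^1\le E$. By (6) and (7), the terms of $E$ with $j>t$ are at most $K''+\eta$. By Lemma C.1(b) and (7),
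$$D_t^1\le\mu_{t^+}-\mu_n+1-3\eta<K''+1.$$
Thus $\lfloor E\rfloor=K''$. Lemma C.1(c) and (d) carry the remaining assertions over from the next history, and the claim follows.

**The equilibrium path.** At the empty history, $m_j=a_j$ and $\rho_k=a_n+k$, which gives parts 1 and 2. Also $D_j^k=c_j(a_n)+(w_j-1)k$ there. Along the path, earlier climbs only shift the index $k$, and the shifted indices in $K_t$ are at most $n$. For an anchor $t$, the largest value of $c_j(a_n)$ over $j\ge t$ is $c_t(a_n)$. So the maximum defining $K_t$ lies in $\big(c_t(a_n),\,c_t(a_n)+\eta\big]$, which gives part 3. ∎

### Proof for Theorem 5.4

**Checking the hypotheses.** Rescale a score $s$ to $x=\big(\frac{s}{1-s}-(1+\Delta)\big)/\theta_{(1)}$. The instance is then linear, with
$$w_t=\theta_{(1)}/\theta_t,\qquad a_t=(1+\Delta)(\theta_t-1)/\theta_{(1)}.$$
For $0\le i\le n$,
$$in^{-3}\le(1+n^{-3})^i-1\le in^{-3}+n^{-4}.$$
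Hence $w_t\le1+2n^{-2}$. Moreover, the cost of matching a baseline $i$ places stronger lies in $[\kappa i,\ \kappa i+1/n]$.

Under $\pi_q$, the strongest model comes last. The anchors are the weakest model and the models whose label is divisible by $q$. Consecutive anchors have labels at most $q$ apart. Since $q\kappa+1/n\le1-24/n$, Theorem 5.3 applies with $\eta=6/n$.

**Three groups.** Let $S$ be the set of models with zero effort. Let $U$ be the climbers whose label is not divisible by $q$, and let $V$ be the other climbers. Put
$$p_S=\kappa,\qquad p_U=1-1/q,\qquad p_V=1/q-\kappa.$$

Among the models with label at most $i$, each group $G$ has $p_Gi+O(1)$ members. For $S$, this follows from part 3 of Theorem 5.3 when $q$ divides $i$. It extends to all $i$ because only anchors stay and $q\kappa<1$. For $U$, it follows from part 2. For $V$, it follows by subtraction.

**Counting inversions.** From the bottom of the leaderboard, the groups appear in the order $S,U,V$. Models in $S$ are ranked by baseline, and climbers by arrival time. So $S$ and $V$ are internally correct, while $U$ is reversed and contributes $p_U^2n^2/2+O(n)$ inversions.

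A lower group $G$ and a higher group $G'$ contribute
$$\sum_{i\in G'}\big(p_Gi+O(1)\big)=p_Gp_{G'}\,n^2/2+O(n),$$
where the sum runs over the labels in $G'$. Up to $O(1/n)$, the fraction of inverted pairs is therefore
$$p_U^2+p_Sp_U+p_Up_V+p_Sp_V=p_U+p_Sp_V=1-\frac1q+\kappa\Big(\frac1q-\kappa\Big).\qquad∎$$
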